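# ON THE OPTIMAL DESIGN FOR $n$ BINOMIAL TRIALS WHEN ONE PROBABILITY OF SUCCESS IS KNOWN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A short proof is given of the theorem of Bradt and Karlin on the two-armed bandit with one known arm. A gambler has $n$ trials to divide between two arms, $X$ and $Y$, each paying one unit or nothing. The probability of success with $Y$ is a known number $q\in[0,1]$. That with $X$ is a number $p$, drawn once from an arbitrary known distribution $F$ on $[0,1]$. Given $p$, all outcomes are independent. A strategy is *optimal* if it maximizes the expected winnings, and $Y$ is *required* if no optimal strategy begins with $X$.

Let $K=(K_1,\dots,K_n)$ be a sequence of integers between $0$ and $n$. The *strategy* $K$ begins with $X$ and keeps to it after every success. At the $r$th failure it keeps to $X$ if there have been at least $K_1+\dots+K_r$ successes, and otherwise goes over to $Y$ for good. Write $N_x$ for the number of trials made with $X$ and $S_x$ for the number of these that succeed. Theorem 4.1 of Bradt and Karlin's report [1], published with Johnson as [2], says that $Y$ is required exactly when $q$ exceeds

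$$
Q(n,F)=\max_K\frac{E_K[S_x]}{E_K[N_x]}. \tag{1.1}
$$

If the maximum is taken over all rules for stopping $X$, one has the familiar finite-horizon form of the index of Gittins [3], and the statement is easy. The difficulty is to show that the strategies $K$ suffice. The proofs known to me first show, by induction on the number of trials, that the optimal return, or the advantage of one arm, is monotone in the distribution of $p$. In [1] this is the four-case Lemma 4.4, one of six lemmas on which the theorem rests. Berry [4] proved that one should stay on a winner with two independent unknown arms, and Berry and Fristedt [5] extended the present theorem to regular discount sequences. Yu [6, Section 3] gives a compact version of the inductive argument for exponential families, using the likelihood ratio order.

Here no such monotonicity theorem is needed. One fixed strategy is evaluated twice, after a success and after a failure, and a linear combination of the two results is the integral of a square against a non-negative weight. This gives the rule of staying on a winner in a few lines (Lemma 2.2), and that rule alone puts the optimal strategy in the form $K$. The convexity argument and the moment inequalities of [1] also drop out, and ties and degenerate distributions need no separate treatment.

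Several ingredients are old. Lemma 2.1 combines the usual recursion of dynamic programming with the interchange of trials in [1, Lemma 4.1]. The final passage to a ratio is the one attributed in [1] to a referee. The square is an explicit instance of the single-crossing argument for monotone likelihood ratios of Karlin and Rubin [7]. The closest idea that I recall in the bandit literature is that of Burnetas and Katehakis [8], who rewrite the recursion with unnormalized likelihood ratios relative to the known arm. What is offered here is the direct argument of Lemma 2.2 and the resulting route to the theorem.

Section 2 contains the whole proof and relies on no cited result. In Section 3 the monotonicity properties of $Q$, which were preliminaries in [1], are obtained as consequences.

## 2. The Break-even Value and the Optimal Strategy.

**2.1.** An arm is chosen before its outcome is seen. Hence, for any strategy, $E[S_x\mid p]=p\,h(p)$, where

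$$h(p)=E[N_x\mid p]\ge 0,$$

and the expected number of successes with $Y$ is $q(n-E[N_x])$. The expected winnings therefore equal $nq$ plus the *gain*

$$
E[S_x]-qE[N_x]=\int (p-q)\,h\,dF. \tag{2.1}
$$

Call a strategy *plain* if it is non-randomized and ignores the outcomes of $Y$. There are finitely many of these. The outcomes of $Y$ and any randomizing device are independent of $p$ and of the outcomes of $X$. On conditioning on them, any strategy becomes a mixture of plain ones, and its gain becomes the corresponding average. Thus only plain strategies need be considered.

It is convenient not to normalize *a posteriori* distributions. For any finite measure $\nu\ge0$ on $[0,1]$, call $\int(p-q)h\,d\nu$ the gain against $\nu$. For $m\geq 1$ let

$$
U_m(\nu)=\max\int (p-q)\,h\,d\nu ,
$$

the maximum being over the strategies for $m$ trials *that begin with $X$*. Write $p\nu$ and $(1-p)\nu$ for $\nu$ multiplied by the densities $p$ and $1-p$, and put $a^+=\max(a,0)$.

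**Lemma 2.1.** *Every plain strategy for $m$ trials either never uses $X$ or has gain at most $U_m(\nu)$. The greatest gain is $U_m(\nu)^+$, and*

$$
U_{m+1}(\nu)=U_1(\nu)+U_m(p\nu)^+ +U_m((1-p)\nu)^+ . \tag{2.2}
$$

**Proof.** If a plain strategy uses $X$ at all, it first does so after a fixed number of trials with $Y$. These can be moved to the end without changing $h$. A strategy that never uses $X$ has gain $0$. This proves the first two assertions.

A strategy for $m+1$ trials that begins with $X$ has $h=1+ph_1+(1-p)h_0$, where $h_1$ and $h_0$ belong to its continuations after a success and after a failure. The two continuations are arbitrary strategies for $m$ trials, and maximizing over each gives (2.2). ∎

**Lemma 2.2** (Staying on a winner). *If $U_{m+1}(\nu)\ge0$, then $U_m(p\nu)\ge0$.*

**Proof.** Suppose $U_m(p\nu)<0$, which forces $q>0$. For any strategy for $m$ trials that begins with $X$, put

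$$
A=\int(p-q)\,h\,p\,d\nu,\qquad B=\int(p-q)\,h\,(1-p)\,d\nu .
$$

Then $A<0$ by supposition, and

$$
(1-q)A-qB=\int(p-q)^2\,h\,d\nu\ \ge\ 0, \tag{2.3}
$$

so $B\le0$. As the strategy was arbitrary, the last two terms of (2.2) vanish. The strategy that uses $X$ on the first trial only has $h=1$, and for it $A+B=U_1(\nu)$. Hence $U_{m+1}(\nu)=U_1(\nu)<0$. ∎

**2.2.** For integers $s,f\ge 0$ with $s+f<n$, put

$$u(s,f)=U_{n-s-f}\big(p^s(1-p)^fF\big).$$

Let $R$ be the strategy that uses $X$ as long as its numbers $s$ of successes and $f$ of failures satisfy $u(s,f)\ge0$, and then goes over to $Y$ for good. It is optimal, since at every stage it takes the alternative that attains the positive part in Lemma 2.1.

**Lemma 2.3.** *If $U_n(F)\ge0$, then $R$ is one of the strategies $K$.*

**Proof.** Since $u(0,0)\ge0$, the strategy $R$ begins with $X$. By Lemma 2.2, $u(s,f)\ge0$ implies $u(s+1,f)\ge0$ whenever the latter is defined. So $R$ never leaves $X$ after a success. For the same reason there are integers $c_1,\dots,c_n$ between $0$ and $n$ such that, when $s+r<n$, we have $u(s,r)\ge0$ exactly if $s\ge c_r$.

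Thus, if trials remain at the $r$th failure, $R$ keeps to $X$ exactly when $s\ge c_r$. By that time it has passed the earlier tests, so already $s\ge c_j$ for all $j<r$. The test may therefore be written $s\ge C_r$, where $C_r=\max(c_1,\dots,c_r)$. Take $K_r=C_r-C_{r-1}$, with $C_0=0$. ∎

**Theorem 2.1.** *Let $n\ge1$, let $0\le q\le1$, let $F$ be any distribution on $[0,1]$, and define $Q(n,F)$ by (1.1). Then $Y$ is required if and only if $q>Q(n,F)$. In that case every optimal strategy uses $Y$ throughout, with probability one. If $q\le Q(n,F)$, one of the strategies $K$ is optimal.*

**Proof.** Each of the following statements is equivalent to the next:

(a) $Y$ is required;

(b) $U_n(F)<0$;

(c) $E_K[S_x]-qE_K[N_x]<0$ for every $K$;

(d) $q>Q(n,F)$.

Lemma 2.1 gives the equivalence of (a) and (b). Every $K$ begins with $X$, so (b) implies (c). If (b) fails, Lemma 2.3 supplies an optimal $K$, whose gain is $U_n(F)\ge0$; so (c) fails, and the last assertion is proved as well. Division by $E_K[N_x]\ge1$ shows that (c) and (d) are equivalent.

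Finally, under (b), Lemma 2.1 shows that every strategy that uses $X$ with positive probability has negative gain. ∎

The expectations in (1.1) do not involve $q$. The theorem thus gives both the existence of the break-even value, which is Lemma 4.2 of [1], and its evaluation, which is Theorem 4.1 of [1].

**Corollary.** *With $h_K(p)=E_K[N_x\mid p]$,*

$$
Q(n,F)=\max_K\frac{\int p\,h_K\,dF}{\int h_K\,dF}.
$$

*It is optimal to use $X$ as long as $q\le Q(m,F')$, where $m$ is the number of trials left and $F'$ is the current a posteriori distribution, and to use $Y$ thereafter.*

**Proof.** The formula follows from $E_K[S_x\mid p]=p\,h_K(p)$. After any history of positive probability, $F'$ is a positive multiple of $p^s(1-p)^fF$. By the equivalence of (b) and (d), the strategy described is $R$. ∎

## 3. Further Properties of the Break-even Value.

Nothing in this section is needed for the theorem. Let $F^s$ and $F^f$ denote the *a posteriori* distributions after one success and after one failure with $X$. The first lemma recovers the inequalities of Lemmas 4.3 and 4.5 of [1].

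**Lemma 3.1.** *Each of the inequalities*

$$
Q(n,F^f)\le Q(n,F)\le Q(n+1,F)\le Q(n,F^s)
$$

*holds whenever the distributions occurring in it are defined.*

**Proof.** For all $q\in[0,1]$, the condition $q\le Q(n,F)$ is equivalent to $U_n(F)\ge0$. The third inequality is therefore Lemma 2.2. The second holds because adding a last trial with $Y$ leaves $h$ unchanged.

For the first, take $q=Q(n,F^f)$. By the Corollary $q<1$, since $F^f$ has no mass at $1$. With $\nu=F$, some strategy for $n$ trials beginning with $X$ has $B\ge0$. Then $A\ge0$ by (2.3), and $U_n(F)\ge A+B\ge0$. ∎

The last lemma shows that the two arms can tie only when $q=Q(n,F)$.

**Lemma 3.2.** *If $q<Q(n,F)$, no strategy beginning with $Y$ is optimal.*

**Proof.** Some $K$ has positive gain, so $U_n(F)>0$ and $F$ gives positive mass to $(q,1]$. A strategy beginning with $Y$ gains $0$ if $n=1$, and at most $U_{n-1}(F)^+$ otherwise. It remains to show that $U_n(F)>U_{n-1}(F)$ when $n\ge2$ and $U_{n-1}(F)>0$.

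In this case $n-2$ applications of Lemma 2.2 give $U_1(p^{n-2}F)\ge0$. Take an optimal $K$ for $n-1$ trials and add an $n$th trial, made with $X$ if all the earlier trials were successes with $X$, and with $Y$ otherwise. This adds $p^{n-1}$ to $h$, and so increases the gain by

$$
\int(p-q)\,p^{n-1}\,dF=q\,U_1(p^{n-2}F)+\int(p-q)^2p^{n-2}\,dF>0. \qquad ∎
$$
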